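# Sharp Minimax Rates for Gaussian Graphical Models with Nonparametric Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An observed confounder $G\in[0,1]^d$ changes the precision matrix of $p$ Gaussian variables from $\Omega_0$ to $\Omega_0+R(G)$. The nuisance $R$ has mean zero and Hölder smoothness $s>d/4$, and it may be dense. For $p\le n^{1-a}$ with any fixed $a>0$, we prove that the minimax error for an entry of $\Omega_0$ is, up to constants,
$$\max_{j\ge1}\Big(\frac{p^{j-1}}{n^{j}}\Big)^{\frac{js}{(j-1)d+2js}},$$
and we attain it in polynomial time. The $\sqrt n$ rate is possible if and only if $p=O(n^{1-d/(4s)})$. Beyond that threshold the exponent passes through infinitely many phases and approaches $s/(2s+d)$. The lower bound holds even when $\Omega_0$ has at most one edge. Hence recovering a graph with small constant edge strength requires nearly $p$ samples, instead of the usual $\log p$.

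## 1 Introduction

Gaussian graphical models describe conditional independence among many variables. In applications such as functional brain imaging, an observed quantity like head motion can change the dependence itself. Regressing that quantity out of the mean does not remove the distortion.

Geng, Yan, Kolar and Koyejo (2019) model this situation by adding a smooth nonparametric nuisance to a target parameter. Their aim is $\sqrt n$-sparsistency: recovering edges of size about $n^{-1/2}$, where kernel smoothing gives only $n^{-2/5}$. They assume that the nuisance vanishes for small values of the confounder. A constant fraction of the sample is then unconfounded, and a standard estimator applied to that fraction already has the $\sqrt n$ rate.

The problem is harder when every sample is confounded, as in the earlier model of Geng, Kolar and Koyejo (2018). This paper asks: ***how weak an edge can be recovered when every sample is confounded and the confounding is only known to be smooth?***

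The answer depends polynomially on the number of variables, however sparse the target graph is. Confounding can join two variables through a chain of weak dependences along unknown directions. Such a chain alters their partial correlation while being almost invisible in the data. Each chain length gives a separate obstruction, and we show that these obstructions determine the rate.

**Main Contributions**

- We determine the minimax rate for an entry of the target, up to constants, jointly in $n$ and $p$. We locate the exact boundary of $\sqrt n$ estimation and all later phase transitions.
- We give a polynomial-time estimator that attains this rate. It needs no sparsity, incoherence or unconfounded samples, and the density of the confounder may be unknown and rough. It recovers graphs at the optimal edge strength up to logarithmic factors.
- We prove the lower bound for testing an empty graph against one specified edge. It also gives the sharp rate for partially linear varying-coefficient regression with a growing number of Gaussian covariates.

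## 2 Modeling

We observe $n$ independent copies $(z_i,g_i)$ of $(Z,G)\in\mathbb R^p\times[0,1]^d$, where
$$Z\mid G=g\ \sim\ N\big(0,\Omega(g)^{-1}\big),\qquad \Omega(g)=\Omega_0+R(g),\qquad \mathbb E R(G)=0. \tag{1}$$
Write $\Sigma(g)=\Omega(g)^{-1}$. The target graph is the off-diagonal support of $\Omega_0$.

Some condition is needed to separate $\Omega_0$ from $R$. We use the mean-zero condition of Lee and Liu (2015) and Geng et al. (2018). Our lower bound is not an artifact of this choice, because the entry it tests does not vary with $g$.

Let $s$ be the smoothness of $\Omega$ and put $\alpha=s/d$. Define
$$r_j=\Big(\frac{p^{j-1}}{n^j}\Big)^{\frac{j\alpha}{j-1+2j\alpha}},\qquad r(n,p)=\max_{j\ge1}r_j\quad(p<n).$$
In particular $r_1=n^{-1/2}$. With $k_j^*=(n^j/p^{j-1})^{1/(j-1+2j\alpha)}$ we have
$$r_j=(k_j^*)^{-j\alpha}=n^{-1/2}\,(pk_j^*/n)^{(j-1)/2}. \tag{2}$$
The two expressions in (2) will be the size and the noise level of a product of $j$ fluctuations of $\Sigma$, resolved on $k_j^*$ cells.

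Norms are Euclidean or operator norms. Constants $c,C$ may change from line to line and never depend on $n$ or $p$.

## 3 Multiresolution Product Method

This section uses the assumptions of Section 4.1, together with $p\le n^{1-a}$ for a fixed $a\in(0,1)$ and $n$ sufficiently large.

Let $J=\lceil 4d/(a\min(s,1))\rceil$. Split the sample into $J+2$ equal folds, discarding any remainder: a pilot fold, an evaluation fold $E$, and folds numbered $1,\dots,J$. *Level $l$* is the dyadic partition of $[0,1]^d$ into $k_l=2^{dl}$ cubes.

### 3.1 From Inverses to Products

Take a level with $k_l\asymp n^{a/2}$. In each cube, average $z_iz_i^\top$ over the pilot fold, using $I$ if the cube is empty. Clip the eigenvalues to $[1/(2M),2M]$ and invert. Call the resulting piecewise constant function $P(g)$.

**Lemma 1.** *Let $c_h=(-1)^h\binom{J+1}{h+1}$. With probability at least $1-C/n$,*
$$\sup_g\Big\|\Omega(g)-\sum_{h=0}^Jc_h\,\big(P(g)\Sigma(g)\big)^hP(g)\Big\|\le Cn^{-1/2}.$$

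It therefore suffices to estimate the averages of finitely many matrix products.

### 3.2 Products of Independent Smoothers

Let $L$ be the first level with $k_L\ge n^{1/(4\alpha)}$. For $b\le J$ and $l\le L$, fit $z_iz_i^\top$ on fold $b$ by least squares, using a polynomial in $g_i$ of degree $\lceil s\rceil-1$ in each level-$l$ cube. Call the fit $\hat\Sigma_{b,l}$. These fits are never inverted, so a cube may contain far fewer than $p$ observations.

For $i\in E$ set
$$F_{b,l}(i)=\hat\Sigma_{b,l}(g_i)\quad(l\le L),\qquad F_{b,L+1}(i)=z_iz_i^\top .$$
For matrix-valued functions on $E$, define the multilinear average
$$\langle F_1,\dots,F_h\rangle=\frac1{|E|}\sum_{i\in E}P(g_i)F_1(i)P(g_i)\cdots F_h(i)P(g_i).$$
For $h=0$ this is the average of $P(g_i)$. Write $\mathbb E'$ and $\operatorname{Var}'$ for moments given the pilot fold and all the $g_i$.

**Lemma 2.** *The following hold on an event of probability at least $1-C/n$ determined by the $g_i$.*

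*(i) For all $b\le J$, $l\le L$ and $i\in E$, $\|\mathbb E'F_{b,l}(i)-\Sigma(g_i)\|\le Ck_l^{-\alpha}$.*

*(ii) Let $1\le b^*\le h\le J$, and suppose $l_b\le L$ for all $b\ne b^*$. Every entry $T$ of $\langle F_{1,l_1},\dots,F_{h,l_h}\rangle$ satisfies*
$$\operatorname{Var}'T\le\frac Cn\prod_{b\ne b^*}\max\{1,\,pk_{l_b}/n\}.$$

One factor can thus have arbitrarily fine resolution at no cost.

### 3.3 The Estimator

Let $L_0$ be the largest $l\le L$ with $k_l\le n/p$. Define increments
$$D_{b,L_0}=F_{b,L_0},\qquad D_{b,l}=F_{b,l}-F_{b,l-1}\quad(L_0<l\le L+1).$$
For $\mathbf l\in\{L_0,\dots,L+1\}^h$, the *order* of $\mathbf l$ is the number of its entries that exceed $L_0$. If the order is $j\ge2$, sort the corresponding values $k_{l_b}$ as $k_{(1)}\ge\dots\ge k_{(j)}$ and put
$$B(\mathbf l)=\prod_{t=1}^jk_{(t)}^{-\alpha},\qquad S(\mathbf l)=n^{-1/2}\prod_{t=2}^j(pk_{(t)}/n)^{1/2}.$$
Up to constants, these bound the bias from dropping a term and the noise from keeping it.

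**Definition 1.** Keep $\mathbf l$ if its order is at most one. Otherwise keep it exactly when at most one entry equals $L+1$ and $S(\mathbf l)\le B(\mathbf l)$. The estimator is
$$\hat\Omega_0=\sum_{h=0}^Jc_h\sum_{\mathbf l\ \mathrm{kept}}\langle D_{1,l_1},\dots,D_{h,l_h}\rangle,$$
with its entries clipped to $[-M,M]$.

It can be computed in $O(np^3(\log n)^J)$ arithmetic operations.

## 4 Minimax Rates and Sparsistency

### 4.1 Assumptions

Fix $d\ge1$, $s>d/4$ and $M\ge2$.

**Assumption 1.** $G$ has a density on $[0,1]^d$ with values in $[1/M,M]$.

**Assumption 2.** The eigenvalues of every $\Omega(g)$ lie in $[1/M,M]$.

**Assumption 3.** Let $\ell=\lceil s\rceil-1$. In operator norm, the partial derivatives of $\Omega$ up to order $\ell$ are bounded by $M$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $M$.

Let $\mathcal P$ be the class of models (1) satisfying these assumptions.

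### 4.2 Main Theoretical Results

**Theorem 1 (Minimax rate).** *Fix $a\in(0,1)$. There are $c,C>0$, depending only on $(s,d,M,a)$, such that for $n\ge C$ and $2\le p\le n^{1-a}$,*
$$c\,r(n,p)\ \le\ \inf_{\hat\theta}\sup_{\mathcal P}\big(\mathbb E(\hat\theta-\Omega_{0,12})^2\big)^{1/2}\ \le\ C\,r(n,p).$$
*Every entry of the estimator in Definition 1 satisfies the upper bound.*

The lower bound comes from a stronger statement, valid for every $p$. Put $E_{12}=e_1e_2^\top+e_2e_1^\top$.

**Theorem 2 (One edge is already hard).** *Fix $j\ge1$. There are $c,C>0$, depending only on $(s,d,j)$, with the following property. Let $n\ge C$, $p\ge2$ and $0<\kappa\le c\min(r_j,1)$. There are two priors on $\mathcal P$, both with uniform $G$ and $\Omega_{11}(g)\equiv1$, such that:*

- *under the first, $\Omega_0=I$ and $\Omega_{12}(g)\equiv0$;*
- *under the second, $\Omega_0=I+\kappa E_{12}$ and $\Omega_{12}(g)\equiv\kappa$;*
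- *the two resulting laws of the sample have total variation distance at most $1/2$.*

**Corollary 1 (Phase diagram).** *The minimax error is $O(n^{-1/2})$ if and only if $p=O(n^{1-d/(4s)})$. Put $\beta_0=0$ and*
$$\beta_j=1-\frac1{j\,(j-1+2(j+1)\alpha)}\qquad(j\ge1).$$
*If $p\asymp n^\beta$ with $\beta_{j-1}\le\beta\le\beta_j$, the minimax error is of order $r_j$. Its exponent tends to $s/(2s+d)$ as $\beta\uparrow1$. For $\beta>1$ no estimator is uniformly consistent.*

For a scalar confounder and two derivatives, the smoothness used by Geng et al. (2019), the error is of order $n^{-e}$ with the following exponents.

| Range of $\beta$ | Exponent $e$ |
|---|---|
| $[0,\ 7/8]$ | $1/2$ |
| $[7/8,\ 25/26]$ | $4(2-\beta)/9$ |
| $[25/26,\ 53/54]$ | $3(3-2\beta)/7$ |
| $\beta\uparrow1$ | tends to $2/5$ |

Their imaging application has seven motion confounders. With $s=2$ and $d=7$, the parametric range ends at $p\asymp n^{1/8}$.

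**Corollary 2 (Sparsistency).** *Consider the models in $\mathcal P$ whose nonzero off-diagonal entries of $\Omega_0$ have magnitude at least a given $\kappa$. Let $n$ be sufficiently large.*

*(i) If $p\le n^{1-a}$ and $\kappa\ge C\,r(n/\log n,p)$, a polynomial-time procedure recovers the graph with probability at least $1-1/n$.*

*(ii) If $p\le n^{1-a}$ and $\kappa\le c\,r(n,p)$, every procedure fails with probability at least $1/4$ on some model with at most one edge.*

*(iii) For every $\epsilon>0$ there is a constant $\kappa>0$ for which the same failure occurs whenever $n\le p^{1-\epsilon}$.*

**Corollary 3 (Partially linear regression).** *Consider the models in $\mathcal P$ for which*
$$\mathbb E[Z_1\mid Z_2,\dots,Z_p,G]=\theta Z_2+\sum_{u\ge3}\gamma_u(G)Z_u$$
*with a constant $\theta$. For $p\le n^{1-a}$, the minimax root mean square error for $\theta$ is of order $r(n,p)$.*

**Remark.** The upper bounds use Gaussianity only through $\mathbb E[ZZ^\top\mid G]=\Omega(G)^{-1}$ and a uniform conditional sub-Gaussian bound. They therefore allow an unknown conditional mean with bounded $s$-Hölder norm as a map into Euclidean space. To see this, apply the method to $(1,Z)$, whose inverse second-moment matrix has $\Omega(g)$ as its lower right block.

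## 5 Related Methods

### 5.1 Confounded and Time-Varying Graphical Models

Zhou, Lafferty and Wasserman (2010), Kolar, Parikh and Xing (2010), and Geng et al. (2018) combine local smoothing with $\ell_1$ regularization and obtain nonparametric rates. Corollary 2(iii) shows that logarithmic dependence on $p$ must rest on a restriction of the nuisance beyond smoothness. The unconfounded samples of Geng et al. (2019) are such a restriction, so our lower bound does not contradict their result.

Their method builds on Fan and Huang (2005), who prove $\sqrt n$-consistency for the regression in Corollary 3 when $p$ is fixed. Our results show exactly how far $p$ can grow before that rate is lost.

### 5.2 Nonparametric Functionals

The threshold $s=d/4$ in fixed dimension goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Truncating higher-order terms according to their resolutions appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Using separate folds for separate factors follows Newey and Robins (2018). Our estimator adapts these ideas to noncommuting matrices of growing size.

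Aronow and Lopatto (2026) and Park (2026) obtain slow rates in fixed dimension that are caused by a rough unknown design density. The obstruction here is different, since Theorem 2 holds with a known uniform density.

### 5.3 High-Dimensional Models without a Varying Confounder

Ren et al. (2015) give entrywise rates for a constant sparse precision matrix. Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026) study dense regression with a constant unknown covariance.

Kong and Valiant are closest to our work. They use degree-$j$ statistics with variance of order $p^{j-1}/n^j$ and prove sample lower bounds of the form $p^{1-1/j}$ at fixed accuracy. Here the accuracy is polynomially small and the covariance is an unknown function. The lower bound must also keep the average precision matrix exactly sparse. To our knowledge, neither the joint rate nor its phase transitions were previously known.

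## 6 Conclusions and Future Works

Under smooth, dense confounding, $\sqrt n$ estimation of an edge is possible precisely up to dimension $n^{1-d/(4s)}$. Beyond it, the optimal rate is set by successively longer chains of dependence. Sparsity of the target does not improve the rate.

We have not determined the rate in the window $p=n^{1+o(1)}$, or for $s\le d/4$. The optimal logarithmic factor for recovering the whole graph also remains open, as does adaptation to unknown $s$.

# Supplements

We use two standard facts.

**(F1)** (Vershynin, 2012.) Take $N$ i.i.d. vectors in $\mathbb R^m$ with bounded sub-Gaussian norm. If $m+t\le N$, their empirical second-moment matrix is within $C\sqrt{(m+t)/N}$ of its mean with probability at least $1-2e^{-t}$.

**(F2)** (Brascamp and Lieb, 1976; Bakry et al., 2014.) Suppose $\nu$ has density $e^{-V}$ with $\nabla^2V\succeq I/4$. Then:

- its marginal and conditional laws have the same property;
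- its covariance is at most $4I$;
- a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/8}$;
- $\mathrm{KL}(\nu'\|\nu)\le2\,\mathbb E_{\nu'}\|\nabla\log(d\nu'/d\nu)\|^2$, the logarithmic Sobolev inequality.

Assumptions 2 and 3 and the product rule also give $\Sigma$ an $s$-Hölder norm bounded by a constant.

## A Proof of Lemma 1

By a Chernoff bound, with probability at least $1-1/n$ every pilot cube contains at least $cn^{1-a/2}$ pilot points. Given the cube memberships, the $z_i$ in a cube are i.i.d. and sub-Gaussian. Their second-moment matrix is within $Cn^{-a\min(s,1)/(2d)}$ of $\Sigma(g)$ for each $g$ in that cube.

Apply (F1) with $t=2\log n$ and take a union bound over cubes. With probability at least $1-C/n$, all sampling errors are at most $Cn^{-a/4}$. For large $n$ the clipping is then inactive, and
$$\sup_g\|I-P(g)\Sigma(g)\|\le n^{-a\min(s,1)/(8d)}.$$
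Since $\sum_{h=0}^Jc_hx^h=\sum_{h=0}^J(1-x)^h$, we have
$$\Omega-\sum_{h=0}^Jc_h(P\Sigma)^hP=(I-P\Sigma)^{J+1}\Omega .$$
The choice of $J$ finishes the proof. ∎

## B Proof of Lemma 2

Since $\alpha>1/4$, we have $n/k_L\ge n^{c}$ for large $n$. Bernstein's inequality and a union bound give an event of probability at least $1-C/n$ on which two statements hold for every fold, level $l\le L$ and cube:

- The cube contains between $cn/k_l$ and $Cn/k_l$ points of the fold.
- The averaged Gram matrix of the monomials, rescaled to that cube, has smallest eigenvalue at least $c$.

On this event $\hat\Sigma_{b,l}(g)=\sum_iw_i(g)z_iz_i^\top$. The weights are supported on the cube containing $g$, satisfy $|w_i|\le Ck_l/n$, and reproduce polynomials of degree $\lceil s\rceil-1$. Taylor's theorem gives (i).

For (ii), set $m_b=k_{l_b}$ if $l_b\le L$ and $m_b=n$ otherwise. Write each factor as its conditional mean, which has norm at most $C$, plus a centered noise $N_b(i)$. Different positions use different folds, so their noises are independent. The weight bound and bounded fourth moments give, for fixed vectors $x,y$,
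$$\mathbb E'(x^\top N_b(i)y)^2\le C\frac{m_b}n\|x\|^2\|y\|^2,\qquad \mathbb E'\|N_b(i)y\|^2\le C\frac{pm_b}n\|y\|^2. \tag{3}$$
The second bound follows by summing the first over a basis.

Expand $T-\mathbb E'T$ according to the nonempty set $A$ of positions where the noise is chosen. Write the term for $A$ as $|E|^{-1}\sum_iU_i$. Apply the first bound in (3) to the leftmost noise, then the second bound to each remaining noise in turn. This gives
$$\mathbb E'U_i^2\le Cp^{|A|-1}\prod_{b\in A}(m_b/n).$$

Let $b'\in A$ maximize $m_b$. The noises $N_{b'}(i)$ and $N_{b'}(i')$ are independent unless $g_i$ and $g_{i'}$ share a level-$l_{b'}$ cube. If $l_{b'}=L+1$, they are independent unless $i=i'$. Hence each $U_i$ is correlated with at most $Cn/m_{b'}$ of the summands. The variance of the term for $A$ is therefore at most
$$\frac Cn\prod_{b\in A\setminus\{b'\}}\frac{pm_b}n\ \le\ \frac Cn\prod_{b\ne b^*}\max\{1,pm_b/n\},$$
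where the inequality uses the maximality of $m_{b'}$. There are at most $2^J$ sets $A$. ∎

## C Proof of Theorem 1

### Upper bound

Because of the final clipping, the failure events of Lemmas 1 and 2 contribute at most $C/n$ to the mean square error. We work outside them and fix an entry and a degree $h\le J$.

Let $T(\mathbf l)$ be that entry of $\langle D_{1,l_1},\dots,D_{h,l_h}\rangle$. Let $\bar T(\mathbf l)$ be the same expression with each factor replaced by its conditional mean. Since $\sum_l\mathbb E'D_{b,l}(i)=\Sigma(g_i)$, the sum of $\bar T(\mathbf l)$ over all $\mathbf l$ is the corresponding entry of
$$|E|^{-1}\sum_{i\in E}(P(g_i)\Sigma(g_i))^hP(g_i).$$
By Lemma 1, the combination of these sums with coefficients $c_h$ is within $Cn^{-1/2}$ of $|E|^{-1}\sum_{i\in E}\Omega(g_i)$. Each entry of this last average estimates the entry of $\Omega_0$ with mean square error at most $C/n$.

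For a kept index the factors are conditionally independent, so $\mathbb E'T(\mathbf l)=\bar T(\mathbf l)$. It remains to bound the noise of the kept terms and the size of the dropped ones.

**Orders zero and one.** These terms are all kept. Their sum telescopes to a bounded number of products in which at most one factor is $F_{b,L+1}$ and all others have level $L_0$. Since $pk_{L_0}\le n$, Lemma 2(ii) bounds the variance by $C/n$.

**At least two entries equal to $L+1$.** Lemma 2(i) gives $\|\mathbb E'D_{b,L_0}\|\le C$ and $\|\mathbb E'D_{b,l}\|\le Ck_l^{-\alpha}$ for $l>L_0$. Thus $|\bar T(\mathbf l)|\le CB(\mathbf l)$ for every index of order at least two. Summing geometric series over the other entries, these dropped terms total at most $Ck_L^{-2\alpha}\le Cn^{-1/2}$.

**The remaining indices of order $j\ge2$.** Expand the increments and apply Lemma 2(ii), with $b^*$ a position of highest level. Every level in $(L_0,L]$ has $pk_l>n$, so $\operatorname{Var}'T(\mathbf l)\le CS(\mathbf l)^2$. Whether kept or dropped, the index therefore contributes at most $C\min\{S(\mathbf l),B(\mathbf l)\}$ to the conditional $L^2$ error.

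Let $\bar k$ be the geometric mean of $k_{(2)},\dots,k_{(j)}$, and put $w=k_{(1)}/\bar k$. By (2),
$$S=r_j\,(\bar k/k_j^*)^{(j-1)/2},\qquad B=r_j\,w^{-\alpha}(\bar k/k_j^*)^{-j\alpha}.$$
Fix the $j-1$ gaps between the highest level and the other levels above $L_0$. This fixes $w$, and $\bar k$ runs through a geometric progression of ratio $2^d$. Along it $S$ increases and $B$ decreases geometrically. The sum of $\min(S,B)$ is thus at most a constant times their value at the crossing, which is
$$r_j\,w^{-\alpha(j-1)/(j-1+2j\alpha)}.$$
Since $w=2^{d(\text{sum of gaps})/(j-1)}$, these values sum over all gaps to at most $Cr_j$. The number of ways to assign sorted levels to positions is bounded.

By the triangle inequality in $L^2$, the total error is at most $C\sum_{j\le J}r_j\le Cr(n,p)$.

### Lower bound

For $j\ge2$, a direct calculation gives
$$r_j\le n^{-1/2}\iff p\le n^{1-1/(2j\alpha)}. \tag{4}$$
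When $p\le n^{1-a}$, the maximum defining $r(n,p)$ is therefore attained at some $j\le1+1/(2a\alpha)$, and $r_j\le1$.

Apply Theorem 2 with this $j$ and $\kappa=cr_j$. Every test between the two priors has error probabilities summing to at least $1/2$. Hence, under one of them, any estimator errs by at least $\kappa/2$ with probability at least $1/4$. ∎

## D Proof of Theorem 2

Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We use $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$, $H^2\le\mathrm{KL}$, and the subadditivity of $H^2$ over products.

### The sign of a hidden chain

Fix $j\ge2$ and integers $N\le m$ and $q$. For $\varepsilon=\pm1$ consider the following experiment.

1. The vectors $y,z\in\mathbb R^N$ have independent centered Gaussian coordinates with variances in $[1,2]$.
2. Given $(y,z)$, the vector $\xi=(\xi_1,\dots,\xi_{j-1})\in(\mathbb R^N)^{j-1}$ is Gaussian. Its covariance $\Gamma$ is fixed and block tridiagonal, with $\|\Gamma-I\|\le4\delta$. Its mean is $\mu(y,\varepsilon z)$. Here $\mu(y,z)$ is the sum of $Ay$ placed in block $1$ and $A'z$ placed in block $j-1$, where $\|A\|,\|A'\|\le\delta$.
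3. For each $l$, independently draw $v_l$ uniform on the unit sphere of $\mathbb R^q$ and a standard Gaussian $N\times q$ matrix $W_l$. Put $X_l=\xi_lv_l^\top+W_l(I-v_lv_l^\top)$.

Let $Q_\varepsilon$ be the law of $(y,z,X)$, where $X=(X_1,\dots,X_{j-1})$.

**Lemma 3.** *There are $c,C>0$ depending only on $j$ such that, if $\delta\le c$ and $1\le m\le cq$,*
$$H^2(Q_+,Q_-)\le Cm\,\delta^{2j}(m/q)^{j-1}+Ce^{-m}.$$

*Proof.* Put $\rho=\sqrt{m/q}$. Let $\gamma_\varepsilon$ be the Gaussian density of $(y,z,\xi)$. For small $\delta$ its covariance is at most $3I$. Since $\gamma_-(y,z,\xi)=\gamma_+(y,-z,\xi)$, the law of $X$ does not depend on $\varepsilon$.

**Step 1: the posterior given $X$.** Suppose for a moment that $\xi_l$ were standard Gaussian. Then $X_l$ would be standard Gaussian and independent of $v_l$. Given $X_l$, the vector $\xi_l=X_lv_l$ would be a linear image of a uniform point on the sphere, with density proportional to
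$$\big(1-\xi_l^\top S_l\xi_l/q\big)_+^{(q-N-2)/2},\qquad S_l=(X_lX_l^\top/q)^{-1}.$$
Bayes' rule identifies the density of $X_l$ given $\xi_l$, and this density does not depend on the law of $\xi_l$. In the actual experiment, the density of $(y,z,\xi)$ given $X$ is therefore proportional to $\gamma_\varepsilon\exp(\sum_l\chi_l(\xi_l))$, where
$$\chi_l(x)=\tfrac12\|x\|^2+\tfrac{q-N-2}2\log\big(1-x^\top S_lx/q\big)_+ .$$

**Step 2: truncation.** Let $\mathcal B$ be the event that $\|\xi_l\|^2\le25m$ for all $l$. By (F2), its complement has probability at most $Ce^{-m}$.

The matrix $X_lX_l^\top$ is $\xi_l\xi_l^\top$ plus a standard Wishart matrix with $q-1$ degrees of freedom. By (F1), outside an event of probability $Ce^{-m}$,
$$\|S_l-I\|\le C\rho\le1/2\quad\text{for all }l.$$
Call such $X$ *good*.

Put $f(u)=\log(1-u)+u$, so that, where $\chi_l$ is finite,
$$\chi_l(x)=\tfrac12x^\top\Big(I-\tfrac{q-N-2}qS_l\Big)x+\tfrac{q-N-2}2\,f(x^\top S_lx/q).$$
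Let $\zeta$ be a fixed smooth function equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $\tilde\chi_l$ by replacing $f$ with $\tilde f(u)=f(u)\zeta(u/(50\rho^2))$, extended by zero. Then $|\tilde f'|\le C\rho^2$, $|\tilde f''|\le C$, and $\tilde f$ vanishes for $u\ge100\rho^2$. For good $X$, the function $\tilde\chi_l$ is even, agrees with $\chi_l$ when $\|x\|^2\le25m$, and satisfies
$$\sup_x\|\nabla^2\tilde\chi_l(x)\|\le C\rho. \tag{5}$$

Write $\tilde\chi(\xi)=\sum_l\tilde\chi_l(\xi_l)$. Define a modified experiment with the same law of $X$. For good $X$, draw $(y,z,\xi)$ with density proportional to $\gamma_\varepsilon e^{\tilde\chi}$. For other $X$, set $(y,z,\xi)=0$. Let $\tilde Q_\varepsilon$ be the resulting law of $(y,z,X)$.

For good $X$ and small $\rho$, the modified density is even and satisfies the hypothesis of (F2). It therefore also gives $\mathcal B^c$ probability at most $Ce^{-m}$. The original and modified conditional laws agree after conditioning on $\mathcal B$. Consequently
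$$\mathrm{TV}(Q_\varepsilon,\tilde Q_\varepsilon)\le Ce^{-m}. \tag{6}$$

**Step 3: decay along the chain.** Fix a good $X$. Under $\tilde Q_\varepsilon$, the density of $(y,z)$ is proportional to its original Gaussian density times $\Lambda(y,\varepsilon z)$, where
$$\Lambda(y,z)=\mathbb E\exp\tilde\chi\big(\mu(y,z)+W\big),\qquad W\sim N(0,\Gamma).$$
Let $\nu_\mu$ be the law $N(\mu,\Gamma)$ reweighted by $e^{\tilde\chi}$. Differentiating under the integral, which (5) permits, gives
$$\nabla_y\log\Lambda(y,z)=A^\top\,\mathbb E_{\nu_{\mu(y,z)}}\nabla\tilde\chi_1(\xi_1). \tag{7}$$

We compare $\mu=\mu(y,z)$ with $\mu'=\mu(y,-z)$ by a synchronous coupling, in the manner of Dobrushin's comparison argument. The law $\nu_\mu$ is stationary for the diffusion
$$d\xi=\big(\mu-\xi+\Gamma\nabla\tilde\chi(\xi)\big)\,d\tau+(2\Gamma)^{1/2}\,d\mathsf B_\tau,$$
where $\mathsf B$ is a standard Brownian motion. For small $\rho$, the map $\Gamma\nabla\tilde\chi$ is $\frac12$-Lipschitz. The diffusion is thus a contraction and converges to $\nu_\mu$ in Wasserstein distance.

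Run the diffusions for $\mu$ and $\mu'$ from the same point with the same Brownian motion. Their difference satisfies
$$\xi(\tau)-\xi'(\tau)=\int_0^\tau e^{-(\tau-u)}\Big[\mu-\mu'+\Gamma\big(\nabla\tilde\chi(\xi(u))-\nabla\tilde\chi(\xi'(u))\big)\Big]du .$$
Its norm is therefore always at most $2\|\mu-\mu'\|\le4\delta\|z\|$.

Let $\Delta_l=\sup_\tau\|\xi_l(\tau)-\xi_l'(\tau)\|$ and $\Delta_0=0$. The vector $\mu-\mu'$ is supported on block $j-1$. The matrix $\Gamma$ is block tridiagonal, with off-diagonal blocks of norm at most $4\delta$. Hence, for $1\le l<j-1$,
$$\Delta_l\le C\rho\,\Delta_l+C\rho\delta\,(\Delta_{l-1}+\Delta_{l+1}).$$
For small $\rho$, induction from $l=1$ gives $\Delta_l\le C\rho\delta\,\Delta_{l+1}\le\Delta_{l+1}$. Thus $\Delta_1\le C(\rho\delta)^{j-2}\delta\|z\|$. Let $\tau\to\infty$ and use (5) and (7) to obtain
$$\big\|\nabla_y\log\Lambda(y,z)-\nabla_y\log\Lambda(y,-z)\big\|\le C\delta^j\rho^{j-1}\|z\|. \tag{8}$$

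**Step 4: conclusion.** The law $\tilde Q_-$ is the image of $\tilde Q_+$ under $z\mapsto-z$, and the conditional law of $z$ given $X$ is symmetric. So $(z,X)$ has the same law under both.

For good $X$, the conditional laws of $y$ given $(z,X)$ satisfy (F2). The chain rule, the logarithmic Sobolev inequality and (8) give
$$\mathrm{KL}(\tilde Q_+\|\tilde Q_-)\le C\delta^{2j}\rho^{2j-2}\,\mathbb E_{\tilde Q_+}\|z\|^2\le Cm\delta^{2j}\rho^{2j-2}.$$
Combine this with (6) and the triangle inequality for $H$. ∎

### Choice of scales

Let $C_1\ge1$ be a large constant. If $r_j\le C_1n^{-1/2}$, compare the constant models $\Omega\equiv I$ and $\Omega\equiv I+\kappa E_{12}$. The KL divergence between their sample laws is at most $Cn\kappa^2$, which proves the theorem for small $c$. This covers $j=1$.

Now assume $j\ge2$ and $r_j>C_1n^{-1/2}$. Let $K$ be the smallest positive multiple of $2^j$ such that $k:=K^d\ge k_j^*$. Then $k\asymp\max(k_j^*,1)$. Set
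$$\delta=(\kappa/2)^{1/j},\qquad m=\lceil2^{j+d}n/k\rceil,\qquad q=\Big\lfloor\frac{p-2}{2^{d+1}(j-1)}\Big\rfloor .$$
These parameters have three properties.

- We have $\delta\le c_0k^{-\alpha}$, where $c_0$ can be made arbitrarily small by decreasing the constant $c$ in the theorem.
- We have $k_j^*\le n^{j/(j-1+2j\alpha)}$, and this exponent is below one because $2j\alpha>1$. So $n/k$ is at least a fixed positive power of $n$.
- By (2), $n/(kp)\le C_1^{-2/(j-1)}$. Thus $p$ is large and $q\asymp p$. For large $C_1$, the ratio $m/q$ is as small as Lemma 3 requires.

### The two priors

Take a smooth $\psi\ge0$ supported in $[-3/4,3/4]^d$ and positive on $[-1/2,1/2]^d$. Put
$$\phi=\psi\Big/\Big(\sum_{x\in\mathbb Z^d}\psi(\cdot-x)^j\Big)^{1/j}.$$
For $x\in(\mathbb Z/K\mathbb Z)^d$ define the bump $t_x(g)=\delta\phi(Kg-x)$, with its argument taken modulo $K$. Then
$$0\le t_x\le\delta,\qquad \sum_xt_x(g)^j=\delta^j\quad\text{for every }g. \tag{9}$$

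Bumps whose indices have the same parity in every coordinate have disjoint supports. Each of the $2^d$ parity classes has $(K/2)^d$ members. Divide each class into *groups* of size $2^{j-1}$. Within a group, assign every sign vector in $\{\pm1\}^{j-1}$ to exactly one member $x$, and call it $\eta^x$.

We use two copies, $o=1,2$. From coordinates $3,\dots,p$, reserve a separate block of $q$ coordinates for each parity class, each copy and each $l\in\{1,\dots,j-1\}$. Independently for each group, copy and $l$, draw a uniform unit vector $v_l$ in the corresponding block.

For $x$ in that group, set
$$u_0^{x,o}=e_1,\qquad u_l^{x,o}=\eta_l^xv_l\quad(1\le l<j),\qquad u_j^{x,o}=\varepsilon_oe_2,$$
where $\varepsilon_1=1$ and $\varepsilon_2=\varepsilon$. Define
$$\Omega(g)=I+\sum_{x,o}\ \sum_{\substack{0\le l,l'\le j\\ l\ne l'}}t_x(g)^{|l-l'|}\,u_l^{x,o}(u_{l'}^{x,o})^\top, \tag{10}$$
and let $G$ be uniform. The first prior has $\varepsilon=-1$ and the second has $\varepsilon=+1$.

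At most $2^d$ bumps are active at any point. Derivatives of $\Omega-I$ of order $i\le\lceil s\rceil$ therefore have norm at most $C\delta K^i$. By interpolation, its $s$-Hölder norm is at most $C\delta K^s\le Cc_0$. For small $c_0$, every realization belongs to $\mathcal P$.

We have $\Omega_{11}\equiv1$, and (9) gives $\Omega_{12}\equiv(1+\varepsilon)\delta^j$, which is $0$ or $\kappa$. Every other term in the sum (10) carries one sign $\eta_l^x$ or a product of two distinct signs. The bumps are translates of one another, so the integrals of these terms cancel within each group. Thus $\Omega_0$ equals $I$ or $I+\kappa E_{12}$ exactly.

### Reduction to Lemma 3

Let $\mathsf T(t)=(t^{|l-l'|})_{1\le l,l'<j}$. For $j=2$ this is the scalar $1$. Otherwise its inverse is tridiagonal: $(1-t^2)\mathsf T(t)^{-1}$ has diagonal $(1,1+t^2,\dots,1+t^2,1)$ and adjacent entries $-t$. In particular $\|\mathsf T(t)^{-1}-I\|\le4t$ for $0\le t\le1/2$.

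Fix $g$ and the random directions. Completing the square in (10) gives the following description of $Z$.

- The coordinates $Z_1,Z_2$ are independent. Each has variance $(1-2\sum_xt_x(g)^2)^{-1}\in[1,2]$, under both priors.
- Given $Z_1,Z_2$, the vectors $\big((u_l^{x,o})^\top Z\big)_{1\le l<j}$ for different active pairs $(x,o)$ are independent. Their laws are
$$N\big(-t_x(Z_1\mathsf e_1+\varepsilon_oZ_2\mathsf e_{j-1}),\ \mathsf T(t_x)^{-1}\big),$$
where $\mathsf e_l$ are the standard basis vectors of $\mathbb R^{j-1}$.
- All remaining orthogonal components are independent standard Gaussians.

Now condition on $g_1,\dots,g_n$. The supports of the bumps in one group have total volume at most $2^{j+d-1}/k$. By a Chernoff bound, outside an event of probability $ke^{-cm}$, each group covers at most $m$ observations.

For each group and copy, collect those observations on its $j-1$ coordinate blocks. These arrays occupy disjoint entries of the data matrix and use independent random directions. After the directions are integrated out, the arrays are therefore still independent given the first two data columns. All other entries are independent standard Gaussians.

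Only the arrays of copy $2$ depend on $\varepsilon$. Each of them, together with the matching rows of the first two columns, is an instance of the experiment in Lemma 3. The known signs $\eta_l^x$ preserve the tridiagonal structure and the norm bounds.

Apply subadditivity of $H^2$ conditionally on the first two columns, then average over those columns and over the $g_i$. The squared Hellinger distance between the two sample laws is at most
$$Ckm\,\delta^{2j}(m/q)^{j-1}+Cke^{-cm}\ \le\ Cc_0^{2j}\,\frac{n^j}{p^{j-1}k^{j-1+2j\alpha}}+o(1)\ \le\ Cc_0^{2j}+o(1).$$
The last step uses $k\ge k_j^*$, and the $o(1)$ term is uniform in $p$. For small $c_0$ and large $n$ the bound is at most $1/4$. Hence the total variation distance is at most $1/2$. ∎

## E Proofs of the Corollaries

**Corollary 1.** If $p=O(n^{1-1/(4\alpha)})$, then (4) and Theorem 1 give error $O(n^{-1/2})$. If $p/n^{1-1/(4\alpha)}$ is unbounded, so is $\sqrt n\min(r_2,1)$, and Theorem 2 rules out that rate.

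For $p\asymp n^\beta$ we have $r_j\asymp n^{-e_j}$, where
$$e_j=\frac{\alpha\,(1+(j-1)(1-\beta))}{1+2\alpha-1/j}.$$
Cross-multiplying shows that $e_j\le e_{j+1}$ exactly when $\beta\le\beta_j$. The $\beta_j$ increase strictly to one, which identifies the minimizing $j$.

For $\beta<1$, every $e_j$ exceeds $\alpha/(1+2\alpha)$. Letting $\beta\uparrow1$ with $j$ fixed, and then $j\to\infty$, shows that this value is the limit. If $\beta>1$, then $r_j\ge1$ for some fixed $j$ and all large $n$, so Theorem 2 applies with constant $\kappa$.

**Corollary 2.** For (i), split the data into $\lceil24\log n\rceil$ equal batches. Apply Theorem 1 to each batch, with $a/2$ in place of $a$. By Markov's inequality, each batch estimates a given entry to within $Cr(n/\log n,p)$ with probability at least $3/4$.

By Hoeffding's inequality, the median over batches exceeds this error with probability at most $n^{-3}$. Take a union bound over the $p^2\le n^2$ entries and threshold at $\kappa/2$.

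Part (ii) is Theorem 2 with the maximizing $j$. For (iii), take $j\ge1/\epsilon$. Then $n\le p^{1-\epsilon}$ implies $r_j\ge1$, and Theorem 2 applies with constant $\kappa$.

**Corollary 3.** The regression identity says that $\Omega_{12}(g)=-\theta\,\Omega_{11}(g)$. Averaging over $G$ gives $\theta=-\Omega_{0,12}/\Omega_{0,11}$. Estimate both entries by Theorem 1 and clip the denominator to $[1/M,M]$. This gives the upper bound.

The two priors of Theorem 2 lie in this submodel, with $\theta=0$ and $\theta=-\kappa$. They give the lower bound. ∎
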